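# When Is Multiple Risk Control Free of Multiple Testing? A Dichotomy for Monotone Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployed AI systems are often governed by several thresholds, tuned on calibration data to minimize one risk while keeping others within budgets. General-purpose methods pay a multiple testing correction for this search. Joshi, Sun, Hassani and Dobriban avoid the correction for cascades of filters and ask about more general dependencies. We determine exactly which monotonicity structures allow it to be avoided.

Each loss may be any bounded monotone function of prescribed linear forms in the thresholds. We identify a single algebraic obstruction, which we call a *loop*. Without a loop, and with one sample per constraint, smoothed empirical risk minimization gives every constraint the same finite-sample guarantee as calibrating one threshold. With a loop, every algorithm needs a sample size that grows logarithmically with the resolution of the thresholds, so the Bonferroni correction has the optimal order. When only the signs of the dependencies are known, loops correspond to alternating cycles in a bipartite graph.

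## 1 Introduction

Calibrating one threshold under a monotone loss requires no multiple testing correction. The candidates are nested, so searching through all of them costs no more than testing one [3, 7]. With several thresholds, the candidates are only partially ordered. The standard remedy is Learn then Test (LTT) [4], which corrects for the number of configurations examined.

Joshi et al. [10] showed that structure can replace this correction. In their cascade, the $j$-th loss decreases in the $j$-th threshold and increases in the earlier ones, so their MultiRisk algorithm sets the thresholds one at a time. They leave graph-structured dependencies as an open direction. Behind it lies a basic question: *which patterns of monotonicity make the search over thresholds statistically free?*

We answer this question for any number of thresholds and constraints. Our contributions are as follows.

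- **A dichotomy (Theorem 1).** Suppose that thresholds matter at resolution $\tau$ and risks at accuracy $\varepsilon$. For a loop-free structure with $m$ constraints, $O(m\log(2m)/\varepsilon^2)$ observations suffice, whatever the resolution, the number of thresholds or the capacity of the loss class. For every other structure, the sample complexity is $\Theta(\log(1/\tau)/\varepsilon^2)$.

- **One-threshold guarantees (Theorem 2).** In the loop-free case, one algorithm controls every risk using the uncorrected one-threshold cutoffs, in expectation or with high probability. Binding constraints have $O(1/n)$ slack. The output is as good as every configuration that passes the same tests with margin $\tau$. No sequential ordering of the thresholds is needed.

- **Graph-structured risks (Section 5.3).** For sign patterns, loops reduce to a cycle condition. If the objective increases in every threshold, the triangular pattern of [10] is essentially the only loop-free one. For cyclic versions of that pattern a correction is necessary, but a Bonferroni factor $N$ suffices on a grid of $N^m$ points.

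## 2 Problem formulation

**Notation.** We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $e_k$ for the coordinate vectors. Vector inequalities are entrywise. A *chain* is a set of pairwise comparable vectors.

**Thresholds, features, and losses.** The thresholds form a vector $\lambda\in\Lambda=[0,1]^p$. Index $0$ denotes the objective, and $j\in[m]$ the constraints, where $m\ge1$. A *structure* is a list of matrices $\mathcal A=(A_0,\dots,A_m)$ with $A_j\in\mathbb R^{q_j\times p}$. The entries of $A_j\lambda$ are the *features* of loss $j$. The losses have structure $\mathcal A$ if
$$L_j(\lambda;z)=\ell_j(A_j\lambda;z),$$
where $\ell_j:\mathbb R^{q_j}\times\mathcal Z\to[0,1]$ is jointly measurable and non-decreasing in each feature. We assume no continuity or convexity.

For example, the cascade loss $V_j\,I(S_1\le\lambda_1,\dots,S_{j-1}\le\lambda_{j-1},S_j>\lambda_j)$ of [10] has features $(\lambda_1,\dots,\lambda_{j-1},-\lambda_j)$. The cascade objective has features $(\lambda_1,\dots,\lambda_m)$.

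**Optimization framework.** Let $r_j(u)=\mathbb E\,\ell_j(u;Z)$ for $Z\sim P_j$, and let $R_j(\lambda)=r_j(A_j\lambda)$. Given budgets $\beta_1,\dots,\beta_m$, the population problem is
$$\min_{\lambda\in\Lambda}R_0(\lambda)\quad\text{s.t.}\quad R_j(\lambda)\le\beta_j\ \text{ for all } j\in[m].$$

**Resolution.** Since losses can jump, we compete with configurations that tolerate a perturbation of size $\tau>0$. Define
$$R_j^\tau(\lambda)=r_j(A_j\lambda+\tau\mathbf 1),\qquad \mathrm{OPT}_\tau(b)=\inf\{R_0^\tau(\mu):\mu\in\Lambda,\ R^\tau_j(\mu)\le b_j\ \text{for all } j\in[m]\}.$$
For Lipschitz risks, $R_j^\tau=R_j+O(\tau)$. One can think of $1/\tau$ as the number of grid values per threshold.

**Finite-sample setting.** Each constraint $j$ has an i.i.d. sample $Z_j^{(1)},\dots,Z_j^{(n_j)}$ from $P_j$, and the $m$ samples are independent. Such samples arise naturally for class-conditional risks. Otherwise, we split one calibration set into $m$ folds. We write $\hat r_j(u)=n_j^{-1}\sum_i\ell_j(u;Z_j^{(i)})$.

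**Goals.** To compare all possible algorithms, including those that do not split, let $P_0=\dots=P_m=P$ be unknown. Define $n^*(\varepsilon,\tau)$ as the least $n$ with the following property. For all losses with structure $\mathcal A$ and all budgets, some algorithm maps $n$ draws from $P$ to $\hat\lambda\in\Lambda$ such that
$$R_j(\hat\lambda)\le\beta_j\ \ (j\in[m]),\qquad R_0(\hat\lambda)\le\mathrm{OPT}_\tau(\beta-\varepsilon\mathbf 1)+\varepsilon \tag{1}$$
with probability at least $2/3$, for every $P$ with $\mathrm{OPT}_\tau(\beta-\varepsilon\mathbf 1)<\infty$. The algorithm knows the losses and may randomize.

### 2.1 Two-threshold example

A guardrail sends a response to human review if an uncertainty score $Q$ exceeds $\lambda_1$. Otherwise, it blocks the response if an unsafety score $S$ exceeds $\lambda_2$.

| Role | Loss | Features |
|---|---|---|
| Objective: review rate | $I(Q>\lambda_1)$ | $-\lambda_1$ |
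| Constraint 1: benign responses blocked | $I(Q\le\lambda_1,S>\lambda_2)$ | $\lambda_1,\ -\lambda_2$ |
| Constraint 2: harmful responses released | $I(Q\le\lambda_1,S\le\lambda_2)$ | $\lambda_1,\ \lambda_2$ |

Each constraint involves both thresholds, so neither can be calibrated first. Now freeze the harmful sample. Constraint 2 then bounds $\lambda_2$ above by a non-increasing function of $\lambda_1$, and constraint 1 prefers to be on this curve. Along the curve, both features of constraint 1 increase together. The benign sample therefore faces a one-threshold problem. By symmetry, so does the harmful sample.

This phenomenon is fragile. If the objective also increases in $\lambda_2$, our results show that the correction becomes unavoidable for general losses with these signs.

## 3 Related work

The one-threshold guarantees that we extend come from risk-controlling prediction sets [7], conformal risk control [3], and the Neyman–Pearson umbrella algorithm [14]. For several thresholds, LTT [4] and Pareto Testing [11] use multiple testing. Sequential constructions include MultiRisk [10], sequential conformal risk control [2], and calibration with a fresh fold per stage [16]. These works treat particular structures and do not characterize the structures that work.

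For one non-monotone loss, Angelopoulos [5] gives bounds based on stability. Aldirawi, Li and Guo [1] prove a sharp $\sqrt{\log N/n}$ excess risk for the conformal selector on $N$ grid points. Our lower bound applies to all algorithms, and identifies when individually monotone losses conceal such a selection problem.

The closest work in method is that of Schildbach, Fagiano and Morari [12] on convex scenario programs with several chance constraints. We follow them in sampling each constraint separately, analyzing one sample at a time, and breaking ties lexicographically. Their bounds grow with the support dimension of a constraint, which they control using convexity and rank. Our constraints are nonconvex and may have any rank.

Our condition is in the spirit of sign and cycle criteria for unique equilibria [8, 6] and of sign-solvable linear programming [9]. The proof of Lemma 3 uses Tucker's partition of a system of linear inequalities [15].

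## 4 Algorithm

The algorithm minimizes the objective subject to uncorrected empirical constraints. Its only modifications are a slight smoothing and a fixed rule for breaking ties.

Let $\varphi_j$ be a smooth probability density supported in $[0,1]^{q_j}$, and put
$$\bar\ell_j(u;z)=\int\ell_j(u+\tau v;z)\,\varphi_j(v)\,dv .$$
This function is smooth and non-decreasing in $u$, and
$$\ell_j(u;z)\le\bar\ell_j(u;z)\le\ell_j(u+\tau\mathbf 1;z). \tag{2}$$
Define the *key* of $\lambda$ as $K(\lambda)=(\mathbf 1^\top A_0\lambda,\lambda_1,\dots,\lambda_p)$. Keys are compared lexicographically.

> **Algorithm 1.** *Input:* the samples, cutoffs $c_j\le1$, and $\tau>0$.
>
> 1. For $j\in[m]$, form
> $$g_j(u)=\frac1{n_j}\sum_{i=1}^{n_j}\bar\ell_j(u;Z_j^{(i)})+\frac{\tau}{1+e^{-\mathbf 1^\top u}}-c_j .$$
> 2. Let $\mathcal F=\{\lambda\in\Lambda: g_j(A_j\lambda)\le0\text{ for all }j\in[m]\}$.
> 3. Return the point $\hat\lambda\in\mathcal F$ with the smallest key. If $\mathcal F$ is empty, return $\bot$.

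The minimizer exists by compactness, is unique, and is measurable by the measurable maximum theorem. Constraint $j$ is *active* if $\hat\lambda\ne\bot$ and $g_j(A_j\hat\lambda)=0$.

As in LTT, the output $\bot$ means that no configuration is certified. We set $R_j(\bot)=R_j^\tau(\bot)=0$ for $j\in[m]$. If a configuration with zero constraint losses is known, such as switching off every filter of a cascade, it can be deployed in this case.

## 5 Theoretical guarantees

**Definition (Loop).** A *loop* of $\mathcal A$ consists of a direction $d\in\mathbb R^p$ and weights $y_j\in[0,\infty)^{q_j}$, $j=0,\dots,m$, such that:

- **(a)** $y_j^\top A_jd=0$ for every $j$;
- **(b)** $d_k\big(\sum_{j}A_j^\top y_j\big)_k=0$ for every $k\in[p]$;
- **(c)** $y_{j,a}(A_jd)_a\neq0$ for some loss $j$ and feature $a$.

To interpret this, consider the linear losses $y_j^\top A_j\lambda$. By (b), their sum is minimized over $\Lambda$ along a whole segment in direction $d$. By (a), each loss is constant on that segment. By (c), some loss stays constant only by trading one feature against another.

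**Theorem 1 (Dichotomy).** *Let $\mathcal A$ be any structure.*

1. *If $\mathcal A$ has no loop, then for all $\varepsilon,\tau>0$,*
$$n^*(\varepsilon,\tau)\le m\lceil 8\log(6m)/\varepsilon^2\rceil .$$
2. *If $\mathcal A$ has a loop, there are $C_1,C_2,\eta>0$, depending only on $\mathcal A$, such that for all $\varepsilon,\tau\in(0,\eta)$,*
$$C_1\frac{\log(1/\tau)}{\varepsilon^2}\le n^*(\varepsilon,\tau)\le C_2\frac{\log(1/\tau)}{\varepsilon^2}.$$
*The lower bound also holds if the inequalities in (1) are required only in expectation.*

The first part follows from a sharper statement, in which the search costs nothing even at the level of constants.

**Theorem 2 (One-threshold guarantees).** *Suppose that $\mathcal A$ has no loop, and let $\hat\lambda$ be the output of Algorithm 1. Fix $j\in[m]$.*

1. *(Risk control) For every $b\ge0$, with $\sup\emptyset=0$,*
$$\mathbb P\big(R_j(\hat\lambda)>b\big)\le\sup_{u:\ r_j(u)>b}\mathbb P\big(\hat r_j(u)\le c_j\big). \tag{3}$$
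*If $c_j\ge0$, then also $\mathbb E R_j(\hat\lambda)\le (n_jc_j+1)/(n_j+1)$.*
2. *(Tightness)*
$$\mathbb E R_j^\tau(\hat\lambda)\ge\frac{n_jc_j}{n_j+1}-\tau-\mathbb P(\text{constraint } j\text{ is not active}).$$
3. *(Optimality) If $\mu\in\Lambda$ satisfies $\hat r_l(A_l\mu+\tau\mathbf 1)\le c_l-\tau$ for all $l\in[m]$, then $\hat\lambda\ne\bot$, and $L_0(\hat\lambda;z)\le L_0(\mu;z)$ for every $z$.*

The supremum in (3) is *outside* the probability. It is the error of testing one configuration fixed in advance. Part 3 says that, up to the margin $\tau$, the algorithm does as well as an oracle that is told the best configuration and only has to verify it. Shrinking $\tau$ has no statistical cost, and no data on the objective are used.

Three choices of cutoff recover the familiar one-threshold bounds.

- If $\beta_j\in[1/(n_j+1),1]$ and $c_j=((n_j+1)\beta_j-1)/n_j$, then $\mathbb ER_j(\hat\lambda)\le\beta_j$. For an always active constraint, $\mathbb ER^\tau_j(\hat\lambda)\ge\beta_j-1/(n_j+1)-\tau$.
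- If $c_j=\beta_j-\sqrt{\log(m/\delta)/(2n_j)}$, all budgets hold with probability at least $1-\delta$.
- For a binary loss and $c_j=(k+\frac12)/n_j$ with an integer $0\le k<n_j$, the risk $R_j(\hat\lambda)$ is stochastically dominated by $\mathrm{Beta}(k+1,n_j-k)$.

### 5.1 Loop-free structures

The main difficulty is that $\mathcal F$ is nonconvex, so a distant feasible point need not indicate any feasible local move. The next lemma overcomes this. It converts a direction that works for one set of positive weights into a direction that works for any other.

**Lemma 3 (Transfer of descent directions).** *Suppose that $\mathcal A$ has no loop. Let $(B_i)_{i\in\mathcal I}$ be a finite list consisting of some of $A_0,\dots,A_m$, each index used at most once, and any number of single rows $\pm e_k^\top$. Let $y_i,y_i'$ be weight vectors with strictly positive entries. Suppose that $y_i'^\top B_id\le0$ for all $i$. Then there is $v\in\mathbb R^p$ such that, for every $i$,*
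$$y_i^\top B_iv<0\qquad\text{or}\qquad B_iv=B_id=0 .$$

Call a function *admissible* if it is $C^1$ with strictly positive partial derivatives. The functions $g_j$ in Algorithm 1 are admissible. For arbitrary admissible $g_1,\dots,g_m$, let $\Phi(g_1,\dots,g_m)$ denote the output of steps 2 and 3.

**Theorem 4 (Each constraint selects from a chain).** *Suppose that $\mathcal A$ has no loop and $g_1,\dots,g_m$ are admissible.*

1. *If $\lambda$ is a local minimizer of $\mathbf 1^\top A_0\lambda$ on $\mathcal F$, then $A_0\lambda\le A_0\mu$ for all $\mu\in\mathcal F$.*
2. *Fix $j\in[m]$ and $(g_l)_{l\ne j}$. As $g_j$ ranges over all admissible functions for which $\mathcal F\ne\emptyset$, the vectors $A_j\Phi(g_1,\dots,g_m)$ form a chain.*

Part 1 extends the greedy optimality that drives [10], and it rules out spurious local minima. Part 2 extends the curve of Section 2.1. Conditionally on the other samples, sample $j$ chooses among nested candidates. The proofs are in Appendices A.1–A.3.

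### 5.2 Structures with a loop

A loop allows the other losses to confine one loss to a region where its features trade off. There it can hide many unrelated candidates.

**Proposition 5 (A loop hides a selection problem).** *Suppose that $\mathcal A$ has a loop. There is $\rho>0$ such that the following holds whenever $N=\lfloor\rho/((m+3)\tau)\rfloor\ge1$ and $0<\gamma\le1/4$.*

*For $\theta\in[N]$, let $P^\theta$ be the product law on $\{0,1\}^N$ with mean $1/4$ in coordinate $\theta$ and mean $1/4+\gamma$ elsewhere. There are losses with structure $\mathcal A$, points $\lambda^1,\dots,\lambda^N\in\Lambda$, and a map $\iota:\Lambda\to\{0,\dots,N\}$, none depending on $\theta$, such that under $P^\theta$,*
$$R_j^\tau(\lambda^\theta)=\tfrac14\ \ (0\le j\le m),\qquad \sum_{j=0}^m\big(R_j(\lambda)-\tfrac14\big)\ge\gamma\, I(\iota(\lambda)\ne\theta)\ \ (\lambda\in\Lambda).$$

Any successful algorithm must therefore identify $\theta$. Appendices A.4 and A.5 prove this proposition and Theorem 1.

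**Remark.** The logarithm in Theorem 1 is a worst case over monotone losses. A particular class of finite VC dimension has a sample complexity bounded in $\tau$. However, bounded capacity does not restore Theorem 2.

To see this, suppose that (c) holds for a constraint. In the construction of Appendix A.4, give all $N$ coordinates mean $1/4+\gamma$, and take budgets below that value. If each candidate passes the tests with probability $\pi$, any algorithm with the optimality property of Theorem 2 violates a budget with probability at least $1-(1-\pi)^N$. This already occurs for $N=2$, where the data take four values.

### 5.3 Graph-structured dependencies

Call $\mathcal A$ a *sign structure* if every feature is $\pm\lambda_k$. Form a bipartite multigraph on the losses, including the objective, and the thresholds. For each feature $\sigma\lambda_k$ of loss $j$, join $j$ and $k$ by an edge with sign $\sigma$. A cycle is *alternating* if its two edges at each threshold vertex have opposite signs. Two parallel edges count as a cycle.

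**Theorem 6 (Graph criterion).** *A sign structure has a loop if and only if its graph has an alternating cycle.*

**Corollary 7 (Only cascades).** *Consider a sign structure with $A_0$ equal to the identity. Draw an arc $k\to k'$ whenever some constraint has both features $\lambda_k$ and $-\lambda_{k'}$. The structure is loop-free if and only if every constraint has at most one negative feature and this digraph is acyclic.*

So the sign pattern of [10] is free of correction on every acyclic graph, and on no graph with a directed cycle. In the cyclic case, the necessary correction is still far smaller than the size of the grid.

**Proposition 8 (Cyclic graphs).** *Let $p=m$. Suppose that $L_0$ is non-decreasing in every threshold, and that each constraint loss $L_j$ is non-decreasing in $\lambda_k$ for all $k\neq j$. Consider a product grid with $N$ values per threshold. If some grid point satisfies $\hat r_j(A_j\lambda)\le c_j$ for all $j$, there is a least such point $\hat\lambda$, and it minimizes $L_0$ among them. Otherwise set $\hat\lambda=\bot$. Then (3) holds with its right side multiplied by $N$.*

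The existence of the least point is classical [13]. These three results are proved in Appendix A.6.

## 6 Illustration: guardrail designs

**Review and blocking.** In Section 2.1, the only cycle passes through the two constraints, and both of its edges at $\lambda_1$ are positive. The structure is loop-free, and stays so for arbitrary monotone losses with these signs. Adding the feature $\lambda_2$ to the objective creates an alternating cycle through the objective and constraint 1.

**Shared budgets.** Suppose that one constraint decreases in two thresholds and the objective increases in both. This happens when the filters of a cascade share one abstention budget. It gives an alternating four-cycle. Up to reversing the thresholds, this is also the pattern in [17], where monotonicity is invoked to avoid a correction for two routing thresholds. Validity and near-optimality together cannot follow from those signs alone.

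**Competing categories.** Linear features can remove loops that signs cannot. Suppose that an input is reviewed if $Q>t$, and otherwise receives the category $\arg\max_k(S_k+\lambda_k)$. We minimize the review rate subject to an error budget for each true category. Every error depends on every offset, and the sign pattern has alternating cycles.

However, error $j$ is monotone in $t$ and the differences $\lambda_l-\lambda_j$, and the objective has the single feature $-t$. This finer structure is loop-free. Indeed, let $(d,y)$ satisfy (a) and (b). Condition (a) for the objective and (b) for $t$ show that $y_{j,a}(A_jd)_a=0$ for every feature $\pm t$. Write $y_{jl}$ for the weight of $\lambda_l-\lambda_j$ in loss $j$. Then
$$\sum_{j,l}y_{jl}(d_l-d_j)^2=\sum_kd_k^2\Big(\sum_jy_{jk}-\sum_ly_{kl}\Big)-2\sum_jd_j\sum_ly_{jl}(d_l-d_j).$$
The first term vanishes by (b), and the second by (a). Hence (c) fails, and Theorem 2 applies with one sample per category.

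## 7 Conclusion

Monotonicity removes the multiple testing correction precisely when the structure has no loop. In that case, each constraint behaves as if it were calibrating a single threshold.

Three questions remain open. Theorem 2 needs independent samples, and we have not determined the optimal dependence on $m$ when data are shared. Although Algorithm 1 has no spurious local minima, we prove no polynomial bound on its running time. Finally, for structures with loops, we have not identified the best coefficient of $\log(1/\tau)$.

## References

[1] T. Aldirawi, Y. Li, W. Guo. Conformal risk control under non-monotone losses: theory and finite-sample guarantees. arXiv:2604.01502, 2026.

[2] L. Andéol, L. Mossina, A. Mazoyer, S. Gerchinovitz. Conformal object detection by sequential risk control. Preprint, 2025.

[3] A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. *ICLR*, 2024.

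[4] A. Angelopoulos, S. Bates, E. Candès, M. Jordan, L. Lei. Learn then Test: calibrating predictive algorithms to achieve risk control. *Ann. Appl. Stat.*, 2025.

[5] A. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

[6] M. Banaji, G. Craciun. Graph-theoretic criteria for injectivity and unique equilibria in general chemical reaction systems. *Adv. Appl. Math.*, 2010.

[7] S. Bates, A. Angelopoulos, L. Lei, J. Malik, M. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM*, 2021.

[8] D. Gale, H. Nikaido. The Jacobian matrix and global univalence of mappings. *Math. Ann.*, 1965.

[9] S. Iwata, N. Kakimura. Solving linear programs from sign patterns. *Math. Program.*, 2008.

[10] S. Joshi, Y. Sun, H. Hassani, E. Dobriban. MultiRisk: multiple risk control via iterative score thresholding. arXiv:2512.24587, 2025.

[11] B. Laufer-Goldshtein, A. Fisch, R. Barzilay, T. Jaakkola. Efficiently controlling multiple risks with Pareto testing. *ICLR*, 2023.

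[12] G. Schildbach, L. Fagiano, M. Morari. Randomized solutions to convex programs with multiple chance constraints. *SIAM J. Optim.*, 2013.

[13] A. Tamir. Minimality and complementarity properties associated with Z-functions and M-functions. *Math. Program.*, 1974.

[14] X. Tong, Y. Feng, J. J. Li. Neyman–Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 2018.

[15] A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, 1956.

[16] Y. Yang, Z. Liu, T. Wang, D. Li. Sequential conformal calibration under recursive selection. arXiv:2610.12937, 2026.

[17] H. Zeng, H. Huang, X. Qu, J. Huang, B. Jing, H. Wei. HyPAC: cost-efficient LLMs-human hybrid annotation with PAC error guarantees. arXiv:2602.02550, 2026.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

*Step 1: a consequence of having no loop.* Let $J\subseteq\mathcal I$, let $x_i$ be strictly positive weight vectors for $i\in J$, and let $v\in\mathbb R^p$. We claim that
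$$\sum_{i\in J}B_i^\top x_i=0\ \text{ and }\ x_i^\top B_iv=0\ \ (i\in J)\quad\Longrightarrow\quad B_iv=0\ \ (i\in J). \tag{4}$$
If a single row $\pm e_k^\top$ is indexed by $J$, the hypothesis gives $v_k=0$, as required. These rows therefore contribute nothing to the sum in coordinates where $v_k\ne0$. Give each $A_j$ indexed by $J$ its weight $x_i$, and give the other $A_j$ weight zero. These weights and the direction $v$ satisfy (a) and (b). So (c) fails, which proves (4).

*Step 2: Tucker's partition.* For strictly positive weights $y=(y_i)$, put $w_i=B_i^\top y_i$. Call $\alpha\ge0$ a *dependency* if $\sum_i\alpha_iw_i=0$. Let $J(y)$ be the union of the supports of all dependencies. By summing, we obtain one dependency $\alpha$ with support exactly $J(y)$.

If $w_i^\top v\le0$ for all $i$, then $\sum_i\alpha_iw_i^\top v=0$ forces $w_i^\top v=0$ on $J(y)$. Applying (4) with $x_i=\alpha_iy_i$ gives
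$$w_i^\top v\le0\ \ (i\in\mathcal I)\quad\Longrightarrow\quad B_iv=0\ \ (i\in J(y)). \tag{5}$$

For $i\notin J(y)$, the vector $-w_i$ is outside the cone generated by all the $w_l$. Farkas' lemma gives $v^i$ with $w_l^\top v^i\le0$ for all $l$ and $w_i^\top v^i<0$. By (5), the sum $v$ of these vectors satisfies
$$w_i^\top v<0\ \ (i\notin J(y)),\qquad B_iv=0\ \ (i\in J(y)). \tag{6}$$

*Step 3: the partition does not depend on the weights.* Let $\tilde y$ be close to $y$, and put $\tilde w_i=B_i^\top\tilde y_i$. The vector $v$ in (6) still satisfies $\tilde w_i^\top v<0$ off $J(y)$, and $\tilde w_i^\top v=0$ on $J(y)$. Thus every dependency of the $\tilde w_i$ is supported in $J(y)$, and $J(\tilde y)\subseteq J(y)$.

For the reverse inclusion, let $V$ be the span of all rows of the $B_i$ with $i\in J(y)$. By (4), any vector orthogonal to all $w_i$ with $i\in J(y)$ is orthogonal to $V$. So some of these $w_i$ form a basis of $V$. For $\tilde y$ near $y$, the corresponding $\tilde w_i$ also form a basis of $V$.

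The vector $\sum_i\alpha_i\tilde w_i$ lies in $V$, and its coordinates in this basis tend to zero as $\tilde y\to y$. Subtracting them from $\alpha$ gives a dependency of the $\tilde w_i$ that is still positive on $J(y)$. Hence $J(\tilde y)\supseteq J(y)$.

Thus $J(\cdot)$ is locally constant. The set of strictly positive weights is connected, so $J(y)=J(y')$.

*Step 4.* Applying (5) to $y'$ and $d$ gives $B_id=0$ on $J(y')=J(y)$. The vector $v$ in (6) then has the required properties. ∎

### A.2 Proof of Theorem 4

Both parts use the following construction. Given $\lambda\in\mathcal F$ and $\mu\in\Lambda$, put $d=\mu-\lambda$. Start a list with the row $-e_k^\top$ for each $k$ with $\lambda_k=0$, and the row $e_k^\top$ for each $k$ with $\lambda_k=1$. Give them weights $y=y'=1$. They satisfy the hypothesis of Lemma 3 because $\mu\in\Lambda$.

If constraint $l$ has $g_l(A_l\lambda)=0$ and $g_l(A_l\mu)\le0$, we may add $A_l$ to the list with the strictly positive weights
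$$y_l=\nabla g_l(A_l\lambda),\qquad y_l'=\int_0^1\nabla g_l\big(A_l(\lambda+td)\big)\,dt .$$
Indeed, $y_l'^\top A_ld=g_l(A_l\mu)-g_l(A_l\lambda)\le0$.

Suppose that the final list contains every constraint that is tight at $\lambda$, with $y_l=\nabla g_l(A_l\lambda)$. Then the vector $v$ from Lemma 3 satisfies $\lambda+tv\in\mathcal F$ for small $t>0$. This is because each listed constraint either has a strictly negative derivative along $v$ or is exactly constant along $v$. All other constraints hold by continuity.

*Part 1.* Suppose that $\mu\in\mathcal F$ and $A_0d$ has a negative entry. Then some strictly positive $y_0'$ satisfies $y_0'^\top A_0d\le0$. Add all tight constraints to the list, and add $A_0$ with weights $y_0=\mathbf 1$ and $y_0'$. Since $A_0d\ne0$, Lemma 3 gives $\mathbf 1^\top A_0v<0$. This contradicts local minimality.

*Part 2.* Let $\lambda\ne\mu$ be the outputs for $g_j$ and $\tilde g_j$ respectively, labelled so that $K(\mu)$ is smaller than $K(\lambda)$. Let $\mathcal F$ be the feasible set for $g_j$. We claim that $A_j\lambda\le A_j\mu$.

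Suppose instead that $A_jd$ has a negative entry. Add three groups to the list.

- Add all constraints $l\ne j$ that are tight at $\lambda$. This is allowed because $\mu$ satisfies them.
- Add $A_j$, with $y_j=\nabla g_j(A_j\lambda)$ and a strictly positive $y_j'$ such that $y_j'^\top A_jd\le0$.
- Add the matrices $A_0,e_1^\top,e_2^\top,\dots$ that define the key, with all-ones weights, up to and including the first position where the two keys differ.

In the last group, $\mathbf 1^\top Bd=0$ before the final position and $\mathbf 1^\top Bd<0$ at it. So Lemma 3 applies. Along the resulting $v$, none of these entries of the key increases, and the final one strictly decreases. For small $t>0$, the point $\lambda+tv$ lies in $\mathcal F$ and has a smaller key than $\lambda$. This is a contradiction. ∎

### A.3 Proof of Theorem 2

By (2),
$$\hat r_j(u)-c_j\le g_j(u)\le\hat r_j(u+\tau\mathbf 1)+\tau-c_j. \tag{7}$$

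*Optimality.* By (7), the point $\mu$ belongs to $\mathcal F$. Theorem 4 gives $A_0\hat\lambda\le A_0\mu$, and $\ell_0$ is non-decreasing.

For the other parts, condition on all samples except the $j$-th. Let $\mathcal C$ be the closure of the chain in Theorem 4. It is a compact chain, it does not depend on sample $j$, and it contains $\hat u=A_j\hat\lambda$ whenever $\hat\lambda\ne\bot$. We now drop the subscript $j$.

*Probability bound.* Let $\mathcal B=\{u\in\mathcal C:r(u)>b\}$, which we may assume is nonempty. The coordinate sum is strictly increasing along a chain. So there is a sequence $u_1\ge u_2\ge\cdots$ in $\mathcal B$ such that every element of $\mathcal B$ dominates some $u_k$.

If $R(\hat\lambda)>b$, then $\hat u\in\mathcal B$, and $\hat r(\hat u)\le c$ by (7). Hence $\hat r(u_k)\le c$ for some $k$. These events increase with $k$, so their union has probability $\sup_k\mathbb P(\hat r(u_k)\le c)$. This proves (3).

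*Expectation bound.* We run the symmetrization argument of [3] on $\mathcal C$. Add an independent test point $Z^{(n+1)}$, and let $T(u)=\sum_{i=1}^{n+1}\bar\ell(u;Z^{(i)})$. Let $u^+$ be the largest element of the compact chain $\{u\in\mathcal C:T(u)\le nc+1\}$. Put $W_i=\bar\ell(u^+;Z^{(i)})$, or $W_i=0$ if that set is empty.

The $W_i$ are exchangeable and sum to at most $nc+1$. If $\hat\lambda\ne\bot$, then $T(\hat u)\le nc+1$, so $\hat u\le u^+$. By (2),
$$\mathbb ER(\hat\lambda)\le\mathbb EW_{n+1}\le\frac{nc+1}{n+1}.$$

*Tightness.* Let $u^-$ be the smallest element of $\{u\in\mathcal C:T(u)\ge n(c-\tau)\}$. Put $W_i'=\bar\ell(u^-;Z^{(i)})$, or $W_i'=1$ if that set is empty. The $W_i'$ are exchangeable, lie in $[0,1]$, and sum to at least $n(c-\tau)$.

If the constraint is active, then $T(\hat u)\ge n(c-\tau)$, so $\hat u\ge u^-$. By (2),
$$\mathbb ER^\tau(\hat\lambda)\ge\mathbb E\big[W'_{n+1}I(\text{active})\big]\ge\frac{n(c-\tau)}{n+1}-\mathbb P(\text{not active}).$$
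Averaging over the other samples completes the proof. ∎

### A.4 Proof of Proposition 5

*Geometry.* Let $(d,y)$ be a loop, with (c) holding for loss $s$ and feature $a$. After rescaling $d$ and $y$, and possibly replacing $d$ by $-d$, we may assume that
$$\|d\|_\infty\le\tfrac12,\qquad \mathbf 1^\top y_j\le1\ \text{ for all }j,\qquad \rho:=y_{s,a}(A_sd)_a>0 .$$
Put $w=\sum_jA_j^\top y_j$. Let $\lambda_k^0$ equal $0$, $\frac12$ or $1$ according as $w_k$ is positive, zero or negative. Define
$$h_j(u)=y_j^\top(u-A_j\lambda^0),\qquad f(u)=y_{s,a}(u-A_s\lambda^0)_a .$$
The functions $h_j$, $f$ and $h_s-f$ are non-decreasing. Each grows by at most $\tau$ when $\tau\mathbf 1$ is added to its argument. Moreover,
$$\sum_{j=0}^mh_j(A_j\lambda)=w^\top(\lambda-\lambda^0)\ge0\qquad(\lambda\in\Lambda). \tag{8}$$

For $i\in[N]$, let $t_i=(m+3)\tau i$ and $\lambda^i=\lambda^0+(t_i/\rho)d$. By (b), $d$ is supported on coordinates with $\lambda_k^0=\frac12$, so $\lambda^i\in\Lambda$. By (a), $h_j(A_j\lambda^i)=0$ for all $j$. Also $f(A_s\lambda^i)=t_i$.

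Define the downward closed sets
$$D_i=\{u: f(u)\le t_i+\tau,\ \ h_s(u)-f(u)\le\tau-t_i\}.$$
Then $A_s\lambda^i+\tau\mathbf 1\in D_i$. If $u\in D_i$ and $h_s(u)\ge-m\tau$, then $f(u)\in[t_i-(m+1)\tau,\ t_i+\tau]$. These intervals are disjoint. Therefore
$$\text{a point with }h_s(u)\ge-m\tau\text{ lies in at most one }D_i. \tag{9}$$

*Losses.* For $z\in\{0,1\}^N$, with $\min\emptyset=1$, set
$$\ell_s(u;z)=\min\{z_i:u\in D_i\},\qquad \ell_j(u;z)=\tfrac14+\tfrac34\,I(h_j(u)>\tau)\quad(j\ne s).$$
All of these are non-decreasing in $u$. By (9), $\ell_s(A_s\lambda^i+\tau\mathbf 1;z)=z_i$. Hence $R_j^\tau(\lambda^\theta)=\frac14$ for every $j$ under $P^\theta$.

*Excess risk.* Fix $\lambda\in\Lambda$. Suppose first that $h_j(A_j\lambda)>\tau$ for some $j\ne s$. Set $\iota(\lambda)=0$. The total excess risk is at least $\frac34-\frac14\ge\gamma$.

Otherwise, $R_j(\lambda)=\frac14$ for all $j\ne s$, and (8) gives $h_s(A_s\lambda)\ge-m\tau$. By (9), we can let $\iota(\lambda)$ be the unique $i$ with $A_s\lambda\in D_i$, or $0$ if there is none. Then $R_s(\lambda)=\frac14$ if $\iota(\lambda)=\theta$, and $R_s(\lambda)\ge\frac14+\gamma$ if not. ∎

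### A.5 Proof of Theorem 1

*No loop.* Constraints with $\beta_j\ge1$ hold automatically, and the algorithm can ignore them. Removing constraints creates no loop. Split the data into $m$ folds of size $\lceil8\log(6m)/\varepsilon^2\rceil$. Run Algorithm 1 with cutoffs $c_j=\beta_j-\varepsilon/4$ and smoothing parameter $\tau'=\min(\tau,\varepsilon/2)$. If it returns $\bot$, output an arbitrary point.

By (3) and Hoeffding's inequality, Algorithm 1 violates each budget with probability at most $1/(6m)$.

Fix $\mu$ with $R_j^\tau(\mu)\le\beta_j-\varepsilon$ for all $j\in[m]$ and $R_0^\tau(\mu)\le\mathrm{OPT}_\tau(\beta-\varepsilon\mathbf 1)+\varepsilon$. For each $j$, Hoeffding's inequality gives
$$\hat r_j(A_j\mu+\tau'\mathbf 1)\le\beta_j-3\varepsilon/4\le c_j-\tau'$$
except with probability $1/(6m)$. Part 3 of Theorem 2 and a union bound give (1) with probability at least $2/3$.

*Lower bound with a loop.* Apply Proposition 5 with $\gamma=3(m+1)\varepsilon$ and budgets $\beta_j=\frac14+\varepsilon$. For small $\varepsilon$ and $\tau$, we have $\gamma\le\frac14$ and $N\ge16$. The point $\lambda^\theta$ shows that $\mathrm{OPT}_\tau(\beta-\varepsilon\mathbf 1)\le\frac14$. So (1) bounds the total excess risk by $(m+1)\varepsilon=\gamma/3$.

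If (1) holds with probability $2/3$, it follows that $\mathbb P(\iota(\hat\lambda)=\theta)\ge2/3$ under every $P^\theta$. The same conclusion follows if (1) holds in expectation, since then $\gamma\,\mathbb P(\iota(\hat\lambda)\ne\theta)\le\gamma/3$.

Let $\bar P$ be the product law with all means equal to $\frac14+\gamma$. Then
$$\mathrm{KL}(P^\theta\,\|\,\bar P)\le\frac{\gamma^2}{(\frac14+\gamma)(\frac34-\gamma)}\le\frac{16}3\gamma^2 .$$
For uniform $\theta$, the mutual information between $\theta$ and the sample is thus at most $16n\gamma^2/3$. Fano's inequality gives
$$\frac23\le\frac{16n\gamma^2/3+\log2}{\log N},\qquad\text{so}\qquad n\ge\frac{5\log N}{64\gamma^2}.$$
Since $N=\lfloor\rho/((m+3)\tau)\rfloor$, this is the claimed lower bound.

*Upper bound with a loop.* Choose a grid in $\Lambda$ with $O(\tau^{-p})$ points such that every $\mu\in\Lambda$ has a grid point $\mu'$ with $A_j\mu'\le A_j\mu+\tau\mathbf 1$ for all $j$. By Hoeffding's inequality and a union bound, $O(\log(1/\tau)/\varepsilon^2)$ observations estimate all risks on the grid to within $\varepsilon/2$, with probability at least $2/3$.

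Minimize the empirical objective over grid points whose empirical risks are at most $\beta_j-\varepsilon/2$. On the event above, the output meets every budget. Since $R_j(\mu')\le R_j^\tau(\mu)$, every competitor $\mu$ in $\mathrm{OPT}_\tau(\beta-\varepsilon\mathbf 1)$ has an eligible $\mu'$. Hence the output satisfies (1). ∎

### A.6 Proofs for Section 5.3

*Proof of Theorem 6.* Given $(d,y)$, assign the flow $y_{j,a}\sigma d_k$ to the edge for the $a$-th feature $\sigma\lambda_k$ of loss $j$. Conditions (a) and (b) say that the flows at every vertex sum to zero. Condition (c) says that some flow is nonzero.

Given a loop, delete the edges with zero flow. Direct edges with positive flow toward the loss, and edges with negative flow toward the threshold. Every vertex with an incoming edge has an outgoing edge, so there is a directed cycle. At a threshold vertex on it, the two flows have opposite signs and share the factor $d_k$. So the two edges have opposite signs, and the cycle is alternating.

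Conversely, orient an alternating cycle. Give its edges weight one, and all other edges weight zero. Let $d_k$ be the sign of the edge leaving threshold $k$, and let $d_k=0$ off the cycle. Each vertex on the cycle then has flows $+1$ and $-1$, so this is a loop. ∎

*Proof of Corollary 7.* We discard repeated features, which does not affect the existence of an alternating cycle. A constraint with two negative features forms an alternating four-cycle with the objective. Suppose therefore that each constraint has at most one.

An alternating cycle through $t$ thresholds has exactly $t$ negative edges, so it has one at each of its $t$ losses. It therefore avoids the objective and traces a directed cycle of the digraph. Conversely, the arcs of a simple directed cycle have distinct heads, so they come from distinct constraints. They form an alternating cycle. ∎

*Proof of Proposition 8.* Let $H_j$ be the set of grid points that pass test $j$. The coordinatewise minimum of two points of $H_j$ agrees with one of them in coordinate $j$ and lies below it elsewhere. So it belongs to $H_j$. Every nonempty intersection of these sets thus has a least element. The least element of $\bigcap_jH_j$ minimizes $L_0$ on that set by monotonicity.

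Fix $j$. For each grid value $t$, let $\mu(t)$ be the least point of $\bigcap_{l\ne j}H_l$ with $j$-th coordinate $t$, if there is one. These at most $N$ points do not depend on sample $j$.

If $\hat\lambda\neq\bot$, then $\mu(\hat\lambda_j)\le\hat\lambda$, and the two points have the same $j$-th coordinate. So $\mu(\hat\lambda_j)\in H_j$, and minimality gives $\mu(\hat\lambda_j)=\hat\lambda$. Conditioning on the other samples and taking a union bound over the points $\mu(t)$ proves the claim. ∎
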